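# Exact Error Exponents and Optimal Tuning for Effective Dimension Estimation via Penalized Probabilistic PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deng and Craiu estimate the effective dimension of a data matrix by penalizing the likelihood of probabilistic principal component analysis (PPCA). Their main result asserts that some value of the tuning parameter recovers the true dimension. After one modification of their criterion, we give an explicit interval of such values and quantify their reliability. The numbers of subjects and features grow proportionally, and the effective dimension may be a positive fraction of both. The probabilities of overestimation and underestimation are bounded by exponentials with explicit rates. For equal signal strengths, the least favourable case, these rates are exact and no estimator has a better trade-off between them. A data-driven equal-area rule for the tuning parameter attains the exact minimax error exponent without knowledge of the noise variance. The proofs rest on a finite-sample inequality for the interior edges of a sample covariance spectrum.

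**Keywords:** Effective dimension; Error exponent; Large deviations; Minimax estimation; Penalization; Probabilistic principal component analysis.

## 1 Introduction

Let $X\in\mathbb R^{n\times m}$ record $m$ features on each of $n$ subjects. The PPCA model [22] explains the dependence among subjects by writing

$$X=WL+\sigma Z,$$

where $W\in\mathbb R^{n\times K^*}$ has rank $K^*$, and $L$ and $Z$ are independent standard Gaussian matrices. The object of inference is the effective dimension $K^*$.

Deng and Craiu [8] estimate $K^*$ by maximizing a penalized profile likelihood. Their Proposition 2 asserts the existence of a tuning parameter at which the maximizer is $K^*$. They select the dimension by a vote over a grid of tuning parameters, motivated by the limit $m\to\infty$ with $n$ fixed. They give no bound on the probability of error.

For other penalties, the high-dimensional theory concerns consistency. Bai, Choi and Fujikoshi [2] treated AIC and BIC with $K^*$ fixed. Chakraborty et al. [7] and Hu et al. [15] adjusted the penalty to reach the threshold of Baik, Ben Arous and Péché [5], the latter allowing $K^*=o(m^{1/3})$. Drton et al. [10] recently analysed the singular BIC. When $K^*$ is proportional to $n$, exact separation [4] and rigidity [17] locate the sample eigenvalues, but they do not give the exponential rate at which separation fails.

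Exponential rates are known in narrower settings. Bai, Krishnaiah and Zhao [3] obtained upper bounds for fixed $n$. Bianchi et al. [6] computed the exponents of the generalized likelihood ratio test of zero against one component. Maillard [18] and Husson and McKenna [16] found large deviation rates for extreme sample eigenvalues under a general covariance. When $K^*$ is proportional to $n$, however, errors occur at two edges in the interior of the spectrum. To our knowledge the rates at these edges have not been determined.

We determine them and obtain the optimal error exponent. Suppose that $n/m\to\gamma$, that $K^*/n\to\kappa$, and that each signal eigenvalue of the covariance is at least $\ell\sigma^2$. Put

$$f_\kappa(y)=-\log y+\gamma(1-\kappa)\log(1-y)+\gamma\kappa\log(\ell y-1),\qquad 1/\ell<y<1, \tag{1}$$

and let $\mathcal E_\kappa$ be half the largest distance between $f_\kappa$ and its least concave majorant. Whenever $\mathcal E_\kappa>0$, we show that the minimax probability of misestimating $K^*$ is

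$$\exp\{-m\,\mathcal E_\kappa+o(m)\},$$

and that penalized PPCA attains it.

Section 2 constructs the criterion, states its error exponents and gives the tuning rule. Section 3 compares the method with all other estimators. Section 4 discusses limitations, and the Appendix contains the proofs.

## 2 Penalized PPCA

### 2.1 Notation

Let $u_1\ge\dots\ge u_n$ be the eigenvalues of $\Sigma=WW^T+\sigma^2I_n$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be those of $S=XX^T/m$, continued by zeros. Write

$$\bar\lambda=\frac{\operatorname{tr}S}{n},\qquad \hat\sigma^2(K)=\frac{\sum_{i>K}\lambda_i}{n-K},\qquad h(t)=t-1-\log t .$$

Throughout, $n/m\to\gamma\in(0,\infty)$, and $\ell>1$ and $0<\bar\kappa<\min(1,1/\gamma)$ are constants. The largest candidate dimension is $\bar K=\lfloor\bar\kappa n\rfloor$. The criteria below are scale invariant, so we first work under the following condition.

**(A)** We have $\sigma^2=1$, $K^*\ge1$, $K^*/n\to\kappa\in[0,\bar\kappa)$ and $u_{K^*}\ge\ell$. The eigenvalue $u_1$ is bounded, and the empirical law of the $u_i$ converges to a law $H$ with mean $\bar u$.

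### 2.2 A Brief Review of Penalized PPCA

The criterion of [8] is applied to a covariance matrix of trace $n$, here $S/\bar\lambda$. For rank $K$ and noise variance $v/\bar\lambda$, it subtracts $\frac m2\delta K\log(\bar\lambda/v)$ from the log-likelihood. The scaled parameter $\tilde\delta$ of [8] is $\delta/n$.

Substituting the estimate of $W$ from [22] gives, up to a constant, $\frac m2\Lambda(K,v;\delta)$, where

$$\Lambda(K,v;\delta)=\sum_{i\le K}\Big\{h\Big(\frac{\lambda_i}{v}\Big)-\delta\log\frac{\bar\lambda}{v}\Big\}-n\log\frac v{\bar\lambda}-\frac{n\bar\lambda}{v}. \tag{2}$$

Maximizing over $v$ gives their penalized profile log-likelihood,

$$l_p(K;\delta)=\frac m2\Lambda(K,\tilde v(K);\delta),\qquad \tilde v(K)=\frac{\sum_{i>K}\lambda_i}{n-K-\delta K}.$$

The competing ranks are those with $\tilde v(K)>0$ or, more restrictively, those with $0<\tilde v(K)<\bar\lambda$.

### 2.3 Motivation for a Common Noise Variance

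Since $\tilde v(K)$ changes with $K$, the function $l_p(\cdot;\delta)$ need not be concave. Its maximizer can then skip the true rank as $\delta$ varies.

**Proposition 1.** *Let $n=4$, $m\ge4$ and $K^*=2$. Under either convention for the competing ranks, with positive probability there is no $\delta>0$ for which $l_p(\cdot;\delta)$ is maximized at $K^*$.*

*Proof.* See Appendix A.2.

We therefore keep the penalized likelihood (2) but use one noise variance for all ranks, namely $\hat v=\hat\sigma^2(\bar K)$. Estimating the noise level from the largest candidate model is a device also used by Bai and Ng [1].

### 2.4 Construction and Error Exponents

Let $\hat K(\delta)$ be the smallest maximizer of $\Lambda(K,\hat v;\delta)$ over $0\le K\le\bar K$. The existence statement is now elementary.

**Proposition 2.** *Let $\hat x(\delta)>\hat v$ solve $h(\hat x/\hat v)=\delta\log(\bar\lambda/\hat v)$. Almost surely,*

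$$\hat K(\delta)=\#\{i\le\bar K:\lambda_i>\hat x(\delta)\},$$

*and every $1\le K<\bar K$ is the unique maximizer on a nonempty open interval of values of $\delta$.*

*Proof.* Almost surely $\lambda_1>\dots>\lambda_{\bar K}>\hat v>0$ and $\bar\lambda>\hat v$. The summands in (2) therefore decrease strictly, and the $i$th is positive exactly when $\lambda_i>\hat x(\delta)$. Finally, $\hat x(\delta)$ increases continuously from $\hat v$ to infinity. ∎

The substantive question is how likely a given $\delta$ is to select $K^*$. Define

$$f(y)=-\log y+\gamma\int\log|1-uy|\,dH(u),\qquad \varphi_x(y)=xy+f(y),\qquad 1/\ell<y<1 .$$

The quantity

$$y^2f''(y)=1-\gamma\int\frac{u^2}{(u-1/y)^2}\,dH(u) \tag{3}$$

is strictly concave in $1/y$ and tends to $-\infty$ as $y\uparrow1$. Thus $\{f''>0\}$ is an interval $(y_-,y_+)$. We call $H$ *separated* if this interval is nonempty, and then put

$$\mathcal G=\{-f'(y):y_-<y<y_+\}.$$

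For $x\in\mathcal G$, the function $\varphi_x$ has one local minimum, at some $y_0\in(y_-,y_+)$. To the right of $y_0$ it peaks at some $y_1\in(y_+,1)$. To the left it peaks at some $y_2\in[1/\ell,y_-]$, where a value at $1/\ell$ is understood as a limit. Define

$$I_+(x)=\tfrac12\{\varphi_x(y_1)-\varphi_x(y_0)\},\qquad I_-(x)=\tfrac12\{\varphi_x(y_2)-\varphi_x(y_0)\}. \tag{4}$$

Their derivatives are $(y_1-y_0)/2>0$ and $(y_2-y_0)/2<0$. Across $\mathcal G$, the rate $I_+$ increases from zero and $I_-$ decreases to zero.

Appendix A.1 shows that $\hat v$ has a limit $v$ with $0<v<\bar u$ and $v\le\inf\mathcal G$.

**Theorem 1.** *Assume (A), with $H$ separated. For $x\in\mathcal G$ let $\delta_x=h(x/v)/\log(\bar u/v)$. Then*

$$P\{\hat K(\delta_x)>K^*\}\le e^{-mI_+(x)+o(m)},\qquad P\{\hat K(\delta_x)<K^*\}\le e^{-mI_-(x)+o(m)} .$$

*If $K^*\ge2$ and $u_1=\dots=u_{K^*}=\ell$, both bounds are equalities.*

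*Proof.* See Appendix A.3.

The same rates govern the two local inequalities by which [8] define their tuning interval for the unmodified criterion.

**Corollary 1.** *In the setting of Theorem 1, fix $\delta>0$ with $\delta\kappa<1-\kappa$, and let $\tilde v$ be the limit of $\tilde v(K^*)$. Suppose that $\tilde v<\inf\mathcal G$ and that $h(x/\tilde v)=\delta\log(\bar u/\tilde v)$ for some $x\in\mathcal G$. Then the conclusions of Theorem 1 hold, respectively, for the events $l_p(K^*+1;\delta)\ge l_p(K^*;\delta)$ and $l_p(K^*-1;\delta)\ge l_p(K^*;\delta)$.*

*Proof.* See Appendix A.3.

### 2.5 An Equal-Area Strategy to Select $K^*$

The smaller of the two rates is largest at the unique point $x^*(H)\in\mathcal G$ where they agree. Equivalently,

$$\int_{y_2}^{y_1}\{x^*+f'(y)\}\,dy=0,$$

which is Maxwell's equal-area rule. Write $\mathcal E(H)=I_\pm(x^*)$, and set $\mathcal E(H)=0$ if $H$ is not separated.

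The least concave majorant of $\varphi_{x^*}$ is constant on $[y_2,y_1]$ and equals $\varphi_{x^*}$ elsewhere. Hence

$$\mathcal E(H)=\frac12\sup_{y,y'\in(1/\ell,1),\ 0<t<1}\big\{tf(y)+(1-t)f(y')-f(ty+(1-t)y')\big\}. \tag{5}$$

**Remark 1.** The law $H_\kappa$ with mass $1-\kappa$ at $1$ and mass $\kappa$ at $\ell$ has $f=f_\kappa$ and $\mathcal E(H_\kappa)=\mathcal E_\kappa$. For any $H$ in (A),

$$f''(y)-f_\kappa''(y)=\gamma\int_{u\ge\ell}\{(y-1/\ell)^{-2}-(y-1/u)^{-2}\}\,dH(u)\ge0 .$$

By (5), $\mathcal E(H)\ge\mathcal E_\kappa$.

**Remark 2.** Maximizing (3) shows that $\mathcal E_\kappa>0$ exactly when

$$(\ell-1)^2>\gamma\{(1-\kappa)^{1/3}+(\kappa\ell^2)^{1/3}\}^3 .$$

This is the classical condition for the limiting spectrum to split [21]. For $\kappa=0$ it reads $\ell>1+\sqrt\gamma$. Setting $\gamma=0$ in (5) gives the Chernoff information between $N(0,1)$ and $N(0,\ell)$, so the concave terms in (1) measure the cost of high dimension.

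We now make the rule data-driven, with $\sigma^2$ unknown. Fix $M\ge\ell$ and $0<\kappa_0<\bar\kappa$. Let $\mathcal P(K)$ consist of the PPCA covariances with $\operatorname{rank}W=K$, spectrum in $[1/M,M]$ and $u_K\ge\ell\sigma^2$.

Let $\mathcal H$ be the compact set of laws on $[1/M,M]$ that have mass at least $1-\kappa_0$ at their lowest support point $s$, and no mass in $(s,\ell s)$. Extend $x^*$ to the separated members of $\mathcal H$ by scale equivariance. The procedure has three steps, with $n/m$ used in place of $\gamma$.

1. Find $\hat H\in\mathcal H$ whose Marchenko–Pastur law, defined in (F1) below, is closest in Lévy distance to the empirical spectral law of $X^TX/m$. This follows the idea of El Karoui [12].
2. Set $\hat\delta=h(x^*(\hat H)/\hat v)/\log(\bar\lambda/\hat v)$. If $\hat H$ is not separated, set $\hat\delta=1$.
3. Report $\hat K(\hat\delta)$.

**Theorem 2.** *If $1\le K\le\kappa_0n$ and $K/n\to\kappa$, then*

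$$\sup_{\Sigma\in\mathcal P(K)}P\{\hat K(\hat\delta)\ne K\}\le e^{-m\mathcal E_\kappa+o(m)} .$$

*Proof.* See Appendix A.3.

## 3 Comparison with Alternative Methods

The next result applies to any estimator $\check K$, including votes, information criteria and Bayesian rules. The estimator may be told $\sigma^2$, $\ell$ and $\kappa$.

**Theorem 3.** *Let $K\ge1$, $K/n\to\kappa<\bar\kappa$ and $\mathcal E_\kappa>0$, and take $H=H_\kappa$. Among covariances whose eigenvalues are $1$ and $\ell$, let $e_+$ be the supremum of $P(\check K>K)$ when $K^*=K$. Let $e_-$ be the supremum of $P(\check K\le K)$ when $K^*=K+1$. Then, for every $x\in\mathcal G$,*

$$e_+\,e^{mI_+(x)}+e_-\,e^{mI_-(x)}\ge e^{-o(m)} . \tag{6}$$

*In particular, if $K+1\le\kappa_0n$, then*

$$\inf_{\check K}\ \max_{k\in\{K,K+1\}}\ \sup_{\Sigma\in\mathcal P(k)}P(\check K\ne k)=e^{-m\mathcal E_\kappa+o(m)},$$

*and the single estimator $\hat K(\hat\delta)$ attains this exponent for every such $\kappa$.*

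*Proof.* See Appendix A.3.

**Remark 3.** Suppose an estimator has $e_+\le e^{-mI_+(x)+o(m)}$. Applying (6) at $x'<x$ and letting $x'\uparrow x$ gives $e_-\ge e^{-mI_-(x)-o(m)}$. Thus every tuning parameter in Theorem 1 gives an optimal trade-off between the two errors.

## 4 Discussion

The existence statement of [8] is replaced here by an explicit range of tuning parameters, their error exponents, and a data-driven choice whose exponent is minimax. The results cover bounded, sublinear and linear effective dimensions at once.

We assume independent Gaussian features, isotropic noise and bounded signal eigenvalues. The data are rescaled by one common factor, and standardizing each subject separately is not covered. The minimax tuning uses the prescribed signal level $\ell$. Equality in Theorem 1 is proved only for equal signals, which suffices for the minimax result. The $o(m)$ terms are not quantified, and we have not studied the method numerically.

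## Appendix

### A.1 Notation and Standard Facts

Let $\hat\mu$ be the empirical law of $\lambda_1,\dots,\lambda_m$. We say that a random sequence converges *rapidly* if each fixed deviation from its limit has probability $O(e^{-Cm})$ for every $C$. The following facts hold when the population spectra stay in a compact subset of $(0,\infty)$ and their laws converge to $H$.

**(F1)** [20, 21] The law $\hat\mu$ converges weakly, almost surely, to a compactly supported law $\mu$. For $\operatorname{Im}z>0$, the transform $G(z)=\int(z-t)^{-1}d\mu(t)$ is the unique solution in the lower half-plane of

$$z=\frac1G+\gamma\int\frac{u}{1-uG}\,dH(u). \tag{7}$$

The law $\mu$ has mass $(1-\gamma)_+$ at zero and a density elsewhere. It depends continuously on $(\gamma,H)$. Given $\gamma$, it determines $H$ through (7).

**(F2)** [21] Let $y>0$ with $1/y\notin\operatorname{supp}H$. There is $x\notin\operatorname{supp}\mu$ with $G(x)=y$ if and only if the right side of (3) is positive. In that case $x=-f'(y)$.

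**(F3)** For every $C$ there is $R$ such that $P(\lambda_1>R)\le e^{-Cm}$ for large $m$, and $\hat\mu\to\mu$ rapidly. This is Gaussian concentration [14]. Indeed, for Lipschitz $g$, the statistics $\sqrt{\lambda_1}$ and $m^{-1}\sum_jg(\sqrt{\lambda_j})$ are Lipschitz in the underlying standard Gaussian matrix, with constants $O(m^{-1/2})$ and $O(m^{-1})$.

By (F3), $\bar\lambda\to\bar u$ rapidly, and $\hat\sigma^2(K)$ converges rapidly whenever $K/n$ has a limit below one. The limit $v$ of $\hat v$ satisfies $0<v<\bar u$ by (F1) and the choice of $\bar\kappa$. Lemma 1 below and $\bar\kappa>\kappa$ give $v\le\inf\mathcal G$.

### A.2 Proof of Proposition 1

Put $w=\delta K/(n-K)<1$ and $r_K=\log\{\bar\lambda/\hat\sigma^2(K)\}$. Direct substitution gives $l_p(K;\delta)=l_p(K;0)-\frac m2\pi_K$, where

$$\pi_K=\delta K\{r_K-\phi(w)\},\qquad \phi(w)=1+\frac{(1-w)\log(1-w)}{w}\in[0,1].$$

Consider the spectrum $(4-5s,2s,2s,s)$ with $s=e^{-11}$. Here $10<r_K<12$ for $K=1,2,3$. The increment of $\frac2ml_p(\cdot;0)$ from rank 1 to rank 2 is $\log(250/243)<0.03$. From rank 2 to rank 3 it is $\log(9/8)>0.11$.

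These inequalities persist on a neighbourhood of the spectrum, which has positive probability. On that neighbourhood $\pi_2-\pi_1\ge6\delta$ and $\pi_3-\pi_2\le18\delta$.

Suppose rank 2 is a maximizer. Then $\delta<1$, so rank 1 competes, and therefore $6\delta<0.03$. Rank 3 then also competes, and it beats rank 2 because $18\delta<0.11$. This is a contradiction. ∎

### A.3 Proofs of the Main Results

The upper bounds come from Lemma 4, which rests on Lemmas 1–3. The lower bounds come from Lemma 6, which also uses Lemma 5.

**Proof of Theorem 1.** By Proposition 2, the two errors are the events $\lambda_{K^*+1}>\hat x(\delta_x)$ and $\lambda_{K^*}\le\hat x(\delta_x)$. By (F3), $\hat x(\delta_x)\to x$ rapidly. Lemma 4 and the continuity of $I_\pm$ give the upper bounds.

For equal signals, apply Lemma 6 with $\chi\equiv1$ and $K=K^*$ at points just above $x$. Then apply it with $\chi\equiv0$ and $K=K^*-1$ at points just below $x$. This gives the two reverse bounds. ∎

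**Proof of Corollary 1.** Since $\tilde v(K)$ maximizes (2), the increment $\frac2m\{l_p(K;\delta)-l_p(K-1;\delta)\}$ lies between the values of $h(\lambda_K/t)-\delta\log(\bar\lambda/t)$ at $t=\tilde v(K-1)$ and $t=\tilde v(K)$. For $K\in\{K^*,K^*+1\}$, both arguments converge rapidly to $\tilde v$.

The point $\inf\mathcal G$ belongs to $\operatorname{supp}\mu$, since otherwise (F2) would give $f''(y_+)>0$. By Lemma 1 and (F3), $\lambda_{K^*+1}>\tilde v$ outside an event of probability $O(e^{-Cm})$ for every $C$. As $h$ increases on $[1,\infty)$, both events again reduce to comparing an eigenvalue with $x\pm\varepsilon$, for arbitrary $\varepsilon>0$. The preceding proof applies. ∎

**Proof of Theorem 2.** We may assume $\mathcal E_\kappa>0$. By compactness it suffices to treat sequences of covariances whose spectral laws converge to some $H\in\mathcal H$. After rescaling, (A) holds, and $\mathcal E(H)\ge\mathcal E_\kappa$ by Remark 1. Continuity and injectivity in (F1), together with (F3), show that $\hat H\to H$ rapidly.

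We check that $x^*$ is continuous at $(\gamma,H)$. The lowest support point is continuous on $\mathcal H$, so we may normalize it to one. If $(\gamma_k,H_k)\to(\gamma,H)$, the functions $f_k$ and their derivatives converge locally uniformly on $(1/\ell,1)$. For fixed $x\in\mathcal G$, the simple critical points $y_0$ and $y_1$ therefore converge, and so does $I_+(x)$.

Near $1/\ell$ we have $f_k'\ge-C$ uniformly, because the signal eigenvalues contribute positively to $f_k'$. Removing $(1/\ell,1/\ell+\eta)$ thus changes the left supremum of $\varphi_x$ by $O(\eta)$, uniformly in $k$. Hence $I_-(x)$ converges too. Since $I_+-I_-$ is strictly increasing, its zero converges.

It follows that $\hat x(\hat\delta)\to x^*(H)$ rapidly. Lemma 4 completes the proof. ∎

**Proof of Theorem 3.** Give the eigenvectors of $\Sigma$ the Haar distribution under both hypotheses. The law of $X$ is then invariant under left and right rotations, so its conditional law given the spectrum is the same under both. Let $\chi$ be the conditional probability that $\check K>K$. Lemma 6 gives (6). Taking $x=x^*$ and using Theorem 2 gives the last assertion. ∎

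### A.4 The Logarithmic Potential

Put $U(z)=\int\log|z-t|\,d\mu(t)$.

**Lemma 1.** *For $x\in\mathcal G$ we have $x\notin\operatorname{supp}\mu$ and*

$$G(x)=y_0,\qquad U(x)=\varphi_x(y_0)-1,\qquad \mu((x,\infty))=\gamma\kappa .$$

*In particular $x>0$.*

*Proof.* The first two assertions are (F2). For $\operatorname{Im}z>0$, with principal logarithms,

$$\int\log(z-t)\,d\mu(t)=zG-1-\log G+\gamma\int\log(1-uG)\,dH(u).$$

Indeed, both sides have derivative $G$ by (7), and their difference vanishes at $i\infty$. Let $z\to x$ and take real and imaginary parts, noting that $1-uG$ lies in the upper half-plane. Finally, $\gamma\kappa<1$ implies $x>0$. ∎

### A.5 A Finite-Sample Inequality

Write $K=K^*$. Suppose that $\lambda_K>\lambda_{K+1}$ and that $z$ lies strictly between them. For $\zeta=z+it$ define

$$D(\zeta)=\prod_{j\le K}(\lambda_j-\zeta)^{-1/2}\prod_{K<j\le m}(\zeta-\lambda_j)^{-1/2},\qquad F(y)=\frac m{4\pi}\int_{\mathbb R}e^{my\zeta/2}D(\zeta)\,dt .$$

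By Cauchy's theorem $F$ does not depend on $z$. Let $p_z$ be the density of

$$Y_z=\frac1m\sum_{j\le m}\frac{g_j^2}{z-\lambda_j},$$

where the $g_j$ are independent standard normals and the spectrum is held fixed. Fourier inversion gives

$$F(y)=e^{myz/2}\,p_z(y)\prod_{j\le m}|z-\lambda_j|^{-1/2}\ \ge0. \tag{8}$$

For $K=0$, $F$ is a multiple of the rank-one spherical integral, in the contour form used in [19]. Guionnet and Husson [13] used spherical integrals to study deviations of the largest eigenvalue, and Donati-Martin and Maïda [9] used matrix Brownian motion for the same purpose. Here the contour passes through an interior gap, and we show that the resulting integral gives a supermartingale.

**Lemma 2.** *Let $\sigma^2=1$, $1\le K<n$ and $m\ge K+5$. For $1/u_K<y<1$,*

$$E\,F(y)\le\frac{(m/2)^{m/2}}{\Gamma(m/2)}\,y^{m/2-1}\,|\det(I_n-y\Sigma)|^{-1/2}.$$

*Proof.* Regard $F=F(V,y)$ as a function of $V=X/\sqrt m$ on the open set $\mathcal O=\{\lambda_K>\lambda_{K+1}\}$. Locally, $D$ is a constant multiple of a branch of $\det(\zeta-V^TV)^{-1/2}$. With $T=(\zeta-V^TV)^{-1}$ we have $\nabla_V\log D=VT$. Hence

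$$\Delta_VD=\big[\zeta\{(\operatorname{tr}T)^2+2\operatorname{tr}T^2\}+(n-m-2)\operatorname{tr}T\big]D=4\partial_\zeta(\zeta\partial_\zeta D)-2(n-m)\partial_\zeta D .$$

The function $D$ and its derivatives are $O(|t|^{-m/2})$, locally uniformly in $V$. We may therefore differentiate under the integral and integrate by parts, which gives

$$\frac1{2m}\Delta_VF=y^2\partial_yF+\nu yF,\qquad \nu=\frac{n-m+2}{2}. \tag{9}$$

Let $V_s=(WL+B_s)/\sqrt m$, where $B_s$ is an independent standard matrix Brownian motion. Then $V_1$ has the law of $V$, and $V_0\in\mathcal O$ almost surely.

A matrix outside $\mathcal O$ has a repeated nonzero singular value or has rank at most $\min(n,m)-2$. Such matrices form a finite union of smooth submanifolds of codimension at least two. Brownian motion started outside this set almost surely never hits it.

Put $\eta_s=y/(1-y+sy)$, so that $\eta_1=y$ and $\dot\eta_s=-\eta_s^2$. By (8), (9) and Itô's formula, $\eta_s^\nu F(V_s,\eta_s)$ is a nonnegative local martingale given $V_0$. Consequently,

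$$E\,F(V_1,y)\le(1-y)^{-\nu}\,E\,F(V_0,\eta_0). \tag{10}$$

Let $\Theta=\operatorname{diag}(u_1-1,\dots,u_K-1)$ and $b=m\eta_0/2$. The nonzero eigenvalues of $V_0^TV_0$ are distributed as those of $A=\Theta^{1/2}LL^T\Theta^{1/2}/m$. At $V_0$,

$$D(\zeta)=\zeta^{-(m-K)/2}\,\pi^{-K/2}\int_{\mathbb R^K}e^{-a^T(A-\zeta)a}\,da .$$

Use the identity $\frac1{2\pi}\int e^{c\zeta}\zeta^{-r}dt=c^{r-1}/\Gamma(r)$, valid for $c>0$ and $r>1$, and then average over $L$. With $c_0=\frac m2\pi^{-K/2}/\Gamma((m-K)/2)$, this gives

$$E\,F(V_0,\eta_0)=c_0\int_{\mathbb R^K}(b+|a|^2)^{(m-K)/2-1}\Big(1+\frac{2a^T\Theta a}m\Big)^{-m/2}da .$$

Substitute $a=\sqrt b\,w/\sqrt{1-|w|^2}$, whose Jacobian is $b^{K/2}(1-|w|^2)^{-K/2-1}$. The powers of $1-|w|^2$ cancel, leaving

$$c_0\,b^{m/2-1}\int_{|w|<1}\{1+w^T(\eta_0\Theta-I)w\}^{-m/2}\,dw .$$

The eigenvalues of $\eta_0\Theta-I$ are $(u_ky-1)/(1-y)>0$. Extending the integral to $\mathbb R^K$ bounds this expression by

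$$\frac{(m/2)^{m/2}}{\Gamma(m/2)}\,\eta_0^{m/2-1}\prod_{k\le K}\Big(\frac{1-y}{u_ky-1}\Big)^{1/2}.$$

Insert this in (10), and use $\eta_0=y/(1-y)$ and $\nu+m/2-1=n/2$. ∎

### A.6 Upper Bounds at the Interior Edges

**Lemma 3.** *For every $R$ there is $c_R>0$ with the following property. If $m$ is large, $\lambda_{K+1}<\lambda_K\le R$ and $0<y<1$, then*

$$F(y)\ge\frac{c_R}{m^2}\ \inf_{\lambda_{K+1}<z<\lambda_K}e^{myz/2}\prod_{j\ne K,K+1}|z-\lambda_j|^{-1/2}.$$

*Proof.* Put $\alpha=z-\lambda_{K+1}$, $\beta=\lambda_K-z$ and $d=\alpha+\beta$. Consider the event that $|g|^2\le2m$, $g_K^2\ge1$ and $g_{K+1}^2\ge1$. Its probability exceeds $1/20$ for large $m$.

On this event, $Y_z$ decreases from $+\infty$ to $-\infty$ as $z$ crosses the gap. Wherever $0<Y_z<1$, comparing its positive and negative terms gives

$$\frac1{m\beta}\le\frac2\alpha,\qquad \frac1{m\alpha}\le1+\frac2\beta .$$

At such points $\min(\alpha,\beta)\ge d/\{(R+3)m\}$, and so $|\partial_zY_z|\le2(R+3)^2m^2/d^2$. For every interval $J\subset(0,1)$ it follows that

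$$\int_J\int_{\lambda_{K+1}}^{\lambda_K}p_z(y)\,dz\,dy=E\,\operatorname{Leb}\{z:Y_z\in J\}\ge\frac{c_R|J|\,d^2}{m^2}.$$

By (8) the inner integral is continuous in $y$, so it is at least $c_Rd^2/m^2$ at each $y$. Now substitute (8) for $p_z(y)$ and use $\sqrt{\alpha\beta}\le d$. ∎

**Lemma 4.** *Under (A), for every $x\in\mathcal G$,*

$$P(\lambda_{K+1}\ge x)\le e^{-mI_+(x)+o(m)},\qquad P(\lambda_K\le x)\le e^{-mI_-(x)+o(m)} .$$

*Proof.* Fix a large $C$. By (F3), at a cost of $O(e^{-Cm})$ in probability we may restrict to spectra with $\lambda_1\le R$ and with $\hat\mu$ within a deterministic $o(1)$ distance of $\mu$. Fix $y\in(y_0,1)$. We claim that, uniformly over such spectra with $\lambda_{K+1}\ge x$,

$$\frac2m\log F(y)\ge xy-U(x)-o(1). \tag{11}$$

Take any sequence of these spectra, and points $z_m\in(\lambda_{K+1},\lambda_K)$. Along a subsequence, $z_m\to z\ge x$. Truncating the logarithm from below shows that

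$$\limsup\frac1m\sum_{j\ne K,K+1}\log|z_m-\lambda_j|\le U(z).$$

Since $K$ eigenvalues exceed $z_m$, we have $\mu([z,\infty))\ge\gamma\kappa$. Lemma 1 then gives $\mu([x,z))=0$. Thus $(z-t)/(x-t)\ge0$ for $\mu$-almost every $t$, and the inequality $\log r\le r-1$ yields

$$U(z)\le U(x)+y_0(z-x).$$

Hence $yz-U(z)\ge yx-U(x)$, and Lemma 3 proves (11).

Lemma 2 and Stirling's formula give $\frac2m\log EF(y)\le1-f(y)+o(1)$. By Markov's inequality and Lemma 1, the restricted event has probability at most

$$\exp\Big[-\frac m2\{\varphi_x(y)-\varphi_x(y_0)\}+o(m)\Big].$$

Taking $y=y_1$ proves the first bound.

On the event $\lambda_K\le x$, take $y\in(1/\ell,y_0)$ instead. Now $z\le x$, and counting the $m-K$ eigenvalues below $z_m$ gives $\mu((z,x])=0$. Since $(y-y_0)(z-x)\ge0$, the bound (11) holds again. Let $y\to y_2$. ∎

### A.7 Lower Bounds

We first show that moving one population eigenvalue through a region where $f$ is strictly concave has no effect on the exponential scale.

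**Lemma 5.** *Let $H$ be as in (A). Let $\mathsf Q_w$ be the law of the sample spectrum when one population eigenvalue equals $w$. The others are fixed, bounded and at least one, with limiting law $H$. Suppose that $[w_1,w_2]\subset[1,\ell]$ and*

$$\inf_{w_1<w<w_2}\gamma\int\frac{u^2}{(u-w)^2}\,dH(u)>1 .$$

*Then $\mathrm{KL}(\mathsf Q_w\,\|\,\mathsf Q_{w'})=o(m)$, uniformly in $w,w'\in[w_1,w_2]$.*

*Proof.* Choose $s\in(0,1)$ so small that

$$\gamma\int\frac{(u-s)^2}{(u-w)^2}\,dH(u)>1\qquad(w_1<w<w_2). \tag{12}$$

Write the data as $X_w^\circ+\sqrt s\,Z$, where $X_w^\circ$ has its population covariance reduced by $sI$. Couple these matrices so that

$$X_w^{\circ T}X_w^\circ/m=B+(w-s)\,gg^T/m,$$

with $g$ standard Gaussian and independent of $B$. Let $\beta_j\le\beta_j'$ be the eigenvalues at $w_1$ and $w_2$. The eigenvalues are monotone in $w$.

Given $X_w^\circ$, the law of the sample spectrum depends only on its singular values. We may therefore replace $X^\circ_w$ and $X^\circ_{w'}$ by diagonal matrices. Convexity of relative entropy, data processing and interlacing give

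$$\mathrm{KL}(\mathsf Q_w\|\mathsf Q_{w'})\le\frac m{2s}E\sum_j\Big(\sqrt{\beta_j'}-\sqrt{\beta_j}\Big)^2\le\frac m{2s}E\Big[\sqrt{\beta_1'}\,\max_j\sqrt{\beta_j'-\beta_j}\Big].$$

Since $\beta_1'$ is bounded in $L^2$, it suffices to show that $\max_j(\beta_j'-\beta_j)\to0$ in probability.

Let $\mu^\circ$ and $G^\circ$ correspond to $H$ shifted by $-s$. By independence, the spectral measure of $B$ at the vector $g/\sqrt m$ converges to $\mu^\circ$ in probability. Passing to a subsequence, we may assume that this convergence is almost sure and that $\beta_1'$ stays bounded.

If the maximum does not tend to zero, a fixed open interval $J$ lies in some $(\beta_j,\beta_j')$ infinitely often. By interlacing, $B$ then has no eigenvalue in $J$. Each $t\in J$ is an eigenvalue at some intermediate $w$, so

$$g^T(t-B)^{-1}g/m=1/(w-s).$$

In the limit, $J$ is disjoint from $\operatorname{supp}\mu^\circ$, and $s+1/G^\circ(t)\in[w_1,w_2]$ on $J$. As $G^\circ$ is strictly decreasing, these values lie in $(w_1,w_2)$. Fact (F2) now contradicts (12). ∎

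**Lemma 6.** *Let $K\ge1$ and $K/n\to\kappa<\bar\kappa$, with $H=H_\kappa$ separated. For $i=0,1$, let $E_i$ denote expectation when $K+i$ population eigenvalues equal $\ell$ and the rest equal one. Let $x\in\mathcal G$, and let $J$ be a neighbourhood of $x$. Uniformly over $[0,1]$-valued functions $\chi$ of the spectrum,*

$$e^{mI_+(x)}E_0[\chi;\lambda_{K+1}\in J]+e^{mI_-(x)}E_1[1-\chi;\lambda_{K+1}\in J]\ge e^{-o(m)} .$$

*Proof.* **Step 1: splitting off one eigenvalue.** For $\Sigma=I$, the nonzero eigenvalues have the Laguerre density and the eigenvectors are independently Haar distributed. Separate one eigenvalue $t$ from this density, as in Edelman [11], and let $\xi$ be its eigenvector. Multiplying by the likelihood ratio of $\Sigma$ to $I$ gives, for $g\ge0$,

$$E\sum_{j\le n\wedge m}g(\lambda_j,\lambda_{-j})=C_{n,m}\iint t^{\frac{n-m-1}2}e^{-\frac{mt}2\xi^T\Sigma^{-1}\xi}\,\frac{(\det\Sigma_\xi)^{\frac{m-1}2}}{(\det\Sigma)^{\frac m2}}\,E\Big[g(t,\lambda')\prod_{j<m}|t-\lambda_j'|\Big]d\xi\,dt. \tag{13}$$

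Here $d\xi$ is the uniform probability on the unit sphere, and $\Sigma_\xi^{-1}$ is the compression of $\Sigma^{-1}$ to $\xi^\perp$. The vector $\lambda'$ is the spectrum of $X'^TX'/m$, where $X'$ has $m-1$ independent $N(0,\Sigma_\xi)$ columns. The constant is

$$C_{n,m}=\frac{\sqrt\pi\,(m/2)^{(n+m-1)/2}}{\Gamma(n/2)\Gamma(m/2)} .$$

Let $k=K+i$. The squared projection $\rho$ of $\xi$ on the signal space has the $\mathrm{Beta}(k/2,(n-k)/2)$ law. Put $y=\rho+(1-\rho)/\ell$, so that $\xi^T\Sigma^{-1}\xi=1+1/\ell-y$. The matrix $\Sigma_\xi$ has $k-1$ eigenvalues equal to $\ell$, one equal to $1/y$, and $n-k-1$ equal to one. Denote the resulting law of $\lambda'$ by $\mathsf Q_{i,y}$.

Let $\omega_i(t,y)\,dy\,dt$ be the weight that multiplies the expectation in (13). Write $a=\gamma(1-\kappa)$ and $c=\gamma\kappa$, and omit terms with coefficient $c$ when $\kappa=0$. By Stirling's formula, locally uniformly in $t>0$ and $y\in(1/\ell,1)$,

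$$\begin{aligned}\frac2m\log\omega_i(t,y)\to{}&1+\gamma-\gamma\log\gamma-(1-\gamma)\log t-t(1+1/\ell-y)\\&-\log(\ell y)-c\log\ell+c\log\frac\rho\kappa+a\log\frac{1-\rho}{1-\kappa}.\end{aligned}$$

This limit equals $\varphi_t(y)+2-\Xi(t)$, where

$$\Xi(t)=t\Big(1+\frac1\ell\Big)+1-\gamma+\log(t\ell)+a\log\frac{a(\ell-1)}{\ell t}+c\log\frac{c\ell(\ell-1)}t .$$

**Step 2: identifying the rates.** The points $y_0,y_1,y_2$ of (4) satisfy

$$\varphi_x'(y)=x-\frac1y+\frac a{y-1}+\frac c{y-1/\ell}=\frac{x(y-y_0)(y-y_1)(y-y_2)}{y(y-1)(y-1/\ell)} .$$

This includes the case $\kappa=0$, where $y_2=1/\ell$. Comparing residues gives

$$\prod_jy_j=\frac1{x\ell},\qquad\prod_j(1-y_j)=\frac{a(\ell-1)}{\ell x},\qquad\prod_j(\ell y_j-1)=\frac{c\ell(\ell-1)}x .$$

Expanding at infinity gives $x\sum_jy_j=x(1+1/\ell)+1-\gamma$. Therefore $\Xi(x)=\sum_j\varphi_x(y_j)$. By Lemma 1,

$$\tfrac12\{\varphi_x(y)+2-\Xi(x)\}+U(x)=\begin{cases}-I_+(x),&y=y_2,\\-I_-(x),&y=y_1.\end{cases} \tag{14}$$

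**Step 3: a common reference law.** Let $\mathsf Q$ be the law of $\lambda'$ when $K$ population eigenvalues equal $\ell$ and $n-1-K$ equal one. Thus $\mathsf Q=\mathsf Q_{0,1/\ell}=\mathsf Q_{1,1}$.

Fix $\varepsilon>0$. There are nondegenerate compact intervals $J_0,J_1\subset(1/\ell,1)$, arbitrarily close to $y_2$ and $y_1$ respectively, such that for large $m$

$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf Q_{i,y})\le\varepsilon m\qquad(y\in J_i). \tag{15}$$

For $i=1$ this follows from Lemma 5 and (3), since $y_1>y_+$. For $i=0$ and $\kappa>0$ it follows in the same way, since $1/\ell<y_2<y_-$. For $i=0$ and $\kappa=0$ we have $y_2=1/\ell$, and the relative entropy of the full Gaussian samples is $O(m(y-1/\ell)^2)$.

Shrink $J$ to a small compact interval around $x$ inside $\mathcal G$. Let $\mathcal A$ be the event that $\lambda_{K+1}'<\min J$, that $\lambda_K'>\max J$, and that

$$\prod_j|t-\lambda_j'|\ge e^{m(U(x)-\varepsilon)}\qquad\text{for all }t\in J .$$

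Under $\mathsf Q$, Lemma 4 keeps the spectrum a fixed distance from $J$ with probability tending to one. Together with (F1), this gives $\mathsf Q(\mathcal A)\to1$. On $\mathcal A$, the inserted eigenvalue $t$ is the $(K+1)$st largest.

Put $\chi_0=\chi$, $\chi_1=1-\chi$, $I_0=I_+(x)$ and $I_1=I_-(x)$. If the intervals are small enough, (13) and (14) give

$$e^{mI_i}E_i[\chi_i;\lambda_{K+1}\in J]\ge e^{-2\varepsilon m}\int_J\int_{J_i}E_{\mathsf Q_{i,y}}\big[1_{\mathcal A}\,\chi_i(t,\lambda')\big]\,dy\,dt .$$

For each $t$, one of the two values of $i$ has $E_{\mathsf Q}[1_{\mathcal A}\chi_i(t,\lambda')]\ge1/3$. The same $i$ works on at least half of $J$.

If a $[0,1]$-valued function has means $p$ and $p'$ under two laws, their relative entropy is at least $p\log(1/p')-\log2$. By (15), the last integrand is therefore at least $e^{-3\varepsilon m}/8$ for these $t$ and all $y\in J_i$. The sum in the lemma is thus at least a constant multiple of $e^{-5\varepsilon m}$. Since $\varepsilon$ was arbitrary, the proof is complete. ∎
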